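# Sharp High-Probability Regret Bounds for Reinforcement Learning via Posterior Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing guarantees for posterior sampling for reinforcement learning (PSRL) under a general prior control the mean of the regret. We determine the order of its quantiles. Consider $S$ states, $A$ actions, episodes of length $\tau$ and $T$ time steps. For every prior, with probability at least $1-\delta$, the regret of PSRL is $O(\sqrt{\tau SAT/\delta})$ plus a term that does not depend on $T$. The leading term has no logarithmic factor, and we construct priors on which it is attained up to a universal constant. The upper bound survives arbitrary side information and samplers that match the posterior only to within a constant factor. The proof uses a general reduction from quantiles to means, which applies to any class of models.

## 1 Introduction

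An agent that controls an unknown Markov decision process (MDP) must give up some reward in order to learn. Posterior sampling [2, 3] handles this tradeoff by drawing one MDP from the posterior before each episode and acting optimally for the draw. Osband, Russo and Van Roy [1] proved that this algorithm, PSRL, has expected regret $O(\tau S\sqrt{AT\log(SAT)})$ under every prior.

Later work has sharpened this bound on the mean. Osband and Van Roy [4] obtained $\tilde O(\tau\sqrt{SAT})$ for independent Dirichlet priors. The best result we know for arbitrary priors is that of Goo and Hong [5], who prove $\tilde O(\tau\sqrt{SAT}+\tau^2S^2A)$. Their rate is minimax, up to logarithms, when the dynamics may change within an episode. For the stationary dynamics of [1] it is a factor $\sqrt\tau$ above the rate of optimistic algorithms [6]. Zamir et al. [7] removed the logarithms for a bonus-based algorithm with step-dependent dynamics. Chen [8] showed that no algorithm attains the log-free rate in stationary MDPs when only the total return is bounded.

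A mean says little about a single run. Markov's inequality turns [5] into a bound with leading term $\tilde O(\tau\sqrt{SAT}/\delta)$ at confidence $1-\delta$, whereas optimistic algorithms pay only logarithmically in $1/\delta$. There is reason to expect some loss. Bubeck and Sellke [10] showed that, under priors on arbitrary loss sequences, Thompson sampling can have linear regret with constant probability. For a class of bandits with two actions and two models, Liu and Li [9] found that a model of prior mass $p$ has worst-case expected regret of order $\sqrt{T/p}$.

We show that the worst-case $(1-\delta)$-quantile of the regret of PSRL has order $\sqrt{\tau SAT/\delta}$ for large $T$. This improves the bound that follows from [5] by a factor $\sqrt{\tau/\delta}$ and removes its logarithms. It can be improved further only by a constant factor. We also weaken the hypothesis of [1] and [5] that samples are exact. A constant error in a single divergence can cause linear regret [11], so we use a two-sided accuracy condition, as was done for Bayesian upper confidence bounds in [12].

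## 2 Problem formulation

An MDP $M=(\mathcal S,\mathcal A,P^M,\tau,\rho)$ has $S$ states and $A$ actions. At the pair $x=(s,a)$ the agent observes a reward and a next state, $(r,s')\in[0,1]\times\mathcal S$, drawn from $P^M_x$. An episode starts from the distribution $\rho$ and consists of $\tau$ such observations. Only $P^M$ is unknown.

A policy $\mu$ maps a state and a step $h\le\tau$ to an action. Its expected reward from step $h$ onward is $V^M_{\mu,h}$. We fix a measurable choice $\mu^M$ of a policy that is optimal at every state and step, and write

$$v(M,M')=\sum_s\rho(s)V^M_{\mu^{M'},1}(s).$$

The true MDP $M^*$ is random. In episode $k$ the agent selects an MDP $M_k$ and follows $\mu_k=\mu^{M_k}$. For $T=K\tau$,

$$\mathrm{Regret}(T)=\sum_{k=1}^K\Delta_k,\qquad \Delta_k=v(M^*,M^*)-v(M^*,M_k)\in[0,\tau].$$

Let $\Gamma\le S$ be an almost sure bound on the number of possible successors of each pair in $M^*$. One may always take $\Gamma=S$. Put $\Lambda=\log(eSA\tau)$. The letter $C$ denotes universal constants that may change from line to line.

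For $z\ge1$, $c\ge0$ and $d\in\{2,3\}$, separating the cases $z\le(e+c)^4$ and $z>(e+c)^4$ gives

$$c\log^d(ez)\le C\big(\sqrt z+c\log^d(e+c)\big).\tag{1}$$

## 3 Posterior sampling for reinforcement learning

PSRL draws $M_k$ from the posterior given the first $k-1$ episodes. We study a wider family of procedures.

Let $(\mathcal F_k)_{k\ge1}$ be a filtration such that $M_k$ and episode $k$ are $\mathcal F_{k+1}$-measurable. Write $\mathbb E_k$ for expectation given $\mathcal F_k$, and $f_k$ for the law of $M^*$ given $\mathcal F_k$. For $\kappa\ge1$, we call the interaction a **$\kappa$-process** if the following hold for every $k$.

- **(P1)** Given $\mathcal F_k$, the sample $M_k$ is independent of $M^*$, and its law $q_k$ satisfies $f_k/\kappa\le q_k\le\kappa f_k$.
- **(P2)** Given $(\mathcal F_k,M_k,M^*)$, episode $k$ is distributed as a trajectory of $\mu_k$ in $M^*$.

The process is **exact** if $\kappa=1$. PSRL under any prior is an exact process. The filtration may also carry side information, and $\mathcal F_1$ need not be trivial.

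Conditioning on an event in $\mathcal F_j$ and dropping the first $j-1$ episodes gives another $\kappa$-process. A bound in expectation that holds for all such processes therefore holds conditionally on $\mathcal F_j$ for the episodes from $j$ onward. We call this *restarting*.

### 3.1 Main results

**Theorem 1.** *For every $\kappa$-process, every $T=K\tau$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\mathrm{Regret}(T)\le C\kappa^2\left(\sqrt{\frac{\tau SAT}{\delta}}+\frac{\tau\Gamma SA\Lambda^6}{\delta}\right).$$

*In particular, PSRL satisfies this bound with $\kappa=1$ under every prior.*

The probability is over $M^*$, the samples and the trajectories. The algorithm knows neither $T$ nor $\delta$. The next result shows that the polynomial dependence on $1/\delta$ belongs to PSRL itself.

**Theorem 2.** *There is a universal $c>0$ with the following property. Let $S\ge3$, $A\ge2$, $\tau\ge2\log_2S$, $T=K\tau$ and $0<\delta\le1/48$. For some prior with $\Gamma=2$, PSRL satisfies*

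$$\mathbb P\left(\mathrm{Regret}(T)\ge c\min\Big\{T,\sqrt{\tau SAT/\delta}\Big\}\right)\ge\delta.$$

The two theorems agree up to a universal constant when $\delta K\ge\Gamma^2SA\Lambda^{12}$. Since regret is at most $T$, they always agree up to a factor $C\sqrt\Gamma\Lambda^3$. They also determine the growth of the moments on both sides of the second.

**Corollary 1.** *Fix $S,A,\tau$ as in Theorem 2. Let $R_q(T)$ be the supremum over priors of $(\mathbb E\,\mathrm{Regret}(T)^q)^{1/q}$ for PSRL. For all sufficiently large $T$:*

- *if $1\le q<2$, then $R_q(T)=\Theta(\sqrt{\tau SAT})$, with constants depending only on $q$;*
- *if $q>2$, then $R_q(T)=\Theta(T^{1-1/q})$, with constants depending on $q,S,A,\tau$.*

*Proof.* Truncate the bound of Theorem 1 at $T$ and integrate its $q$th power over $\delta$. For $q<2$, the first term gives $O((\tau SAT)^{q/2})$ and the second gives $O(T^{q-1}\log T)=o(T^{q/2})$. For $q>2$, both give $O(T^{q-1})$. The lower bounds follow from Theorem 2 with $\delta=1/48$ and $\delta=1/T$, respectively. ∎

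Section 4 reduces Theorem 1 to a bound on the mean for exact processes. Section 5 proves that bound, and Section 6 proves Theorem 2.

## 4 Typical versus rare MDPs

Suppose $M^*$ lies in a set of prior probability $p$. The episodes whose samples also lie in that set form a posterior sampling process for the conditioned prior, and the remaining episodes act as side information. This hidden process runs about $1/p$ times more slowly. Its returns are observed, so the rest of the posterior must account for them. We turn this observation into a general reduction.

**Theorem 3 (From means to quantiles).** *Let $\mathcal C$ be a measurable class of MDPs, let $\alpha\ge\tau$ and $\beta\ge0$, and put $\ell=\log(e+\beta/\alpha)$. Suppose every exact process with $M^*\in\mathcal C$ satisfies*

$$\mathbb E\sum_{k\le n}\Delta_k\le\alpha\sqrt n+\beta\qquad\text{for all }n.$$

*Then every $\kappa$-process with $M^*\in\mathcal C$ satisfies, with probability at least $1-\delta$,*

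$$\sum_{k\le K}\Delta_k\le C\kappa^2\big(\alpha\sqrt{K/\delta}+\beta\ell^3/\delta\big).$$

We assume these hypotheses throughout the section. The tabular structure is not used.

Extend $v$ to laws over MDPs by averaging each argument independently. Put

$$v^*(g)=\int v(M,M)\,g(dM),\qquad D(g)=v^*(g)-v(g,g)\in[0,\tau].$$

Thus $D(g)$ is the expected regret of one exact episode with posterior $g$. Let $X_k\in[0,\tau]$ be the observed return of episode $k$.

We use the classical energy inequality. If $Y_k\ge0$ is adapted and $\mathbb E_k\sum_{j=k}^KY_j\le y$ for every $k$, then

$$\mathbb E\Big(\sum_{k\le K}Y_k\Big)^2\le2\,\mathbb E\sum_{k\le K}Y_k\,\mathbb E_k\sum_{j=k}^KY_j\le2y^2.\tag{2}$$

### 4.1 Conditioning on a rare event

Fix an event $B\in\sigma(\mathcal F_1,M^*)$ with probability $p>0$. Let $p_k=\mathbb P(B\mid\mathcal F_k)$, and let $g_k$ be the law of $M^*$ given $\mathcal F_k$ and $B$. Then $g_k\le f_k/p_k$. Terms with $p_k=0$ are read as zero.

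**Lemma 1 (Thinning).** $\ \mathbb E\sum_{k\le K}p_kD(g_k)\le C\kappa\big(\alpha\sqrt{pK}+\beta\ell\big)$.

*Proof.* Let $Q=\mathbb P(\cdot\mid B)$. Stopping at the first $k$ with $p_k\le z$ gives

$$Q(p_k\le z\text{ for some }k)\le z/p.\tag{3}$$

Put $u_j=2^{-j}p$. Episode $k$ has level $1$ if $p_k>u_1$, and level $j\ge2$ if $u_j<p_k\le2u_j$. Fix $j$ and write $u=u_j$. Let $\gamma$ be the $Q$-probability that some $k\le K$ has level $j$. Then $\gamma\le2u/p$, trivially for $j=1$ and by (3) otherwise.

Using independent coins, *accept* an episode $k\le K$ of level $j$ with probability

$$\frac u\kappa\,\frac{dg_k}{dq_k}(M_k).$$

This is at most one because $g_k\le\kappa q_k/p_k$. Reject all other episodes $k\le K$. For $k>K$, use the same formula with $p_k$ in place of $u$. By (3), $\inf_kp_k>0$ almost surely under $Q$, so infinitely many episodes $k_1<k_2<\cdots$ are accepted.

Let $\mathcal F'_k$ be generated by $\mathcal F_k$ and the acceptance indicators up to and including episode $k$. Each $k_i$ is a stopping time for this filtration. Under $Q$ and given $\mathcal F_k$, the pair $(M^*,M_k)$ has law $g_k\otimes q_k$. Given also acceptance, it has law $g_k\otimes g_k$. Property (P2) is unchanged, since $B$ is determined by $(\mathcal F_k,M^*)$. Hence the accepted episodes, with filtration $(\mathcal F'_{k_i})$, form an exact process under $Q$.

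Let $N$ count the accepted episodes up to $K$. Then $Q(N\ge1)\le\gamma$ and $\mathbb E_QN\le\gamma uK$. Split the accepted episodes into blocks of length $n=\lceil uK\rceil$. Whether a block begins by episode $K$ is known when it begins. Restarting therefore gives

$$\frac u\kappa\,\mathbb E_Q\sum_{\substack{k\le K\\ \text{level }j}}D(g_k)=\mathbb E_Q\sum_{i\le N}\Delta_{k_i}\le(\alpha\sqrt n+\beta)\,\mathbb E_Q\lceil N/n\rceil\le2\gamma(\alpha\sqrt n+\beta).$$

For $\mathcal F_k$-measurable $Y$ we have $\mathbb E[p_kY]=p\,\mathbb E_QY$. Using also $D\le\tau$, we find that level $j$ contributes at most

$$\min\Big\{4\kappa\big(\alpha\sqrt{\lceil u_jK\rceil}+\beta\big),\ 2\tau u_jK\Big\}$$

to the sum in the lemma. This is at most $C\kappa\alpha\sqrt{u_jK}$ unless $1<u_jK<\beta^2/\alpha^2$. There are at most $C\ell$ such levels, and each adds at most a further $4\kappa\beta$. Summing over $j$ proves the lemma. ∎

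Next we pay for the episodes whose samples come from the rest of the posterior. The argument uses a square-root potential, as in [13]. Martingale properties of the posterior mass were used for a related purpose in [9].

**Lemma 2.** $\ \mathbb E\big[\mathbf 1_B\sum_{k\le K}\Delta_k\big]\le C\kappa^2\big(\alpha\sqrt{pK}+\beta\ell\big)$.

*Proof.* Regret is nonnegative and $q_k\le\kappa f_k$, so

$$\mathbb E_k[\mathbf 1_B\Delta_k]\le\kappa p_k\big(v^*(g_k)-v(g_k,f_k)\big).$$

Define $w_k\ge0$ by $w_k^2=\int(v(g_k,M)-v(f_k,M))^2f_k(dM)$. Omitting the index $k$, we have

$$v^*(g)-v(g,f)=D(g)+[v(f,g)-v(f,f)]+[v(g,g)-v(f,g)]+[v(f,f)-v(g,f)].$$

The first bracket is at most $D(f)$, since $v(f,g)\le v^*(f)$. By Cauchy–Schwarz and $g\le f/p_k$, the other two are at most $w_k/\sqrt{p_k}$ and $w_k$. Thus

$$\mathbb E_k[\mathbf 1_B\Delta_k]\le\kappa\big(p_kD(g_k)+p_kD(f_k)+2\sqrt{p_k}\,w_k\big).\tag{4}$$

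Lemma 1 bounds the sum of the first terms. Lemma 1 for the sure event, together with restarting and (2), bounds the sum of the second:

$$\mathbb E\sum_{k\le K}p_kD(f_k)=\mathbb E\Big[\mathbf 1_B\sum_{k\le K}D(f_k)\Big]\le\sqrt p\cdot C\kappa(\alpha\sqrt K+\beta\ell).$$

For the third, let $\xi_k=\mathbb P(B\mid\mathcal F_k,M_k,X_k)/p_k$. Given $(\mathcal F_k,M_k)$, this variable has mean one, and

$$v(g_k,M_k)-v(f_k,M_k)=\mathbb E\big[(\xi_k-1)(X_k-\tau/2)\mid\mathcal F_k,M_k\big].$$

Factor $\xi_k-1=(\sqrt{\xi_k}-1)(\sqrt{\xi_k}+1)$ and apply Cauchy–Schwarz. Since $f_k\le\kappa q_k$,

$$w_k^2\le\kappa\tau^2\,\mathbb E_k(\sqrt{\xi_k}-1)^2=2\kappa\tau^2\big(1-\mathbb E_k\sqrt{\xi_k}\big).$$

Jensen's inequality gives $\mathbb E_k\sqrt{p_{k+1}}\le\sqrt{p_k}\,\mathbb E_k\sqrt{\xi_k}$ and $\mathbb E\sqrt{p_k}\le\sqrt p$. By telescoping, $\mathbb E\sum_k\sqrt{p_k}\,w_k^2\le2\kappa\tau^2\sqrt p$. Hence

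$$\mathbb E\sum_{k\le K}\sqrt{p_k}\,w_k\le(K\sqrt p)^{1/2}(2\kappa\tau^2\sqrt p)^{1/2}=\tau\sqrt{2\kappa pK}.$$

Substituting the three bounds into (4) and using $\tau\le\alpha$ proves the lemma. ∎

### 4.2 Accounting for unlucky trajectories

Large regret may also come from misleading observations on a typical MDP. Lemma 2 does not cover such an event directly. We show that a bad block of episodes is usually preceded by another bad block, and we condition on that earlier block.

*Proof of Theorem 3.* Write the bound of Lemma 2 as $\alpha'\sqrt{pK}+\beta'$, with $\alpha'=C\kappa^2\alpha\ge\tau$ and $\beta'=C\kappa^2\beta\ell$. For $n$ a power of two, let $\bar\Delta_n$ and $\bar X_n$ be the averages of $\Delta_k$ and $X_k$ over the block $I_n=\{n,\dots,2n-1\}$. Put

$$H_n(t)=\frac{\alpha'^2}{nt^2}+\frac{\beta'}{nt}.$$

*Step 1: average regret rarely increases.* Write $\bar X_n=v(M^*,M^*)-\bar\Delta_n+\varepsilon_n$. By (P2), $\varepsilon_n$ is an average of martingale differences, so $\|\varepsilon_n\|_2\le\tau/\sqrt n$.

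For $k\in I_{2n}$, the variable $\bar X_n$ is $\mathcal F_k$-measurable, and $v(M^*,M^*)\ge\bar X_n-\varepsilon_n$. Therefore

$$\mathbb E_kX_k=\mathbb E_kv(M^*,M^*)-\mathbb E_k\Delta_k\ge\bar X_n-\mathbb E_k\varepsilon_n-\mathbb E_k\Delta_k.$$

Averaging over $I_{2n}$ gives

$$\bar\Delta_{2n}-\bar\Delta_n\le\varepsilon_{2n}-\varepsilon_n+\frac1{2n}\sum_{k\in I_{2n}}\big(\mathbb E_k\varepsilon_n+\mathbb E_k\Delta_k+\mathbb E_kX_k-X_k\big).$$

The average of the $\mathbb E_k\Delta_k$ has $L^2$ norm at most $C(\alpha'/\sqrt n+\beta'/n)$. This follows from Lemma 2 for the sure event, restarting and (2). Each of the other contributions has norm at most $\tau/\sqrt n$, by conditional Jensen or martingale orthogonality. Chebyshev's inequality and $\min\{1,z^2\}\le z$ now give

$$\mathbb P(\bar\Delta_{2n}-\bar\Delta_n>t/2)\le CH_{2n}(t).\tag{5}$$

*Step 2: large average regret rarely persists.* The event $B=\{\bar\Delta_n>t/2\}$ lies in $\sigma(\mathcal F_{2n},M^*)$. Apply Lemma 2 to the process that starts at episode $2n$. By Markov's inequality,

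$$\mathbb P(B,\ \bar\Delta_{2n}>t)\le\frac{\alpha'\sqrt{2n\,\mathbb P(B)}+\beta'}{2nt}\le\frac{\mathbb P(B)}{16}+4H_{2n}(t).$$

Together with (5), this gives, for a universal $C_1\ge1$,

$$\mathbb P(\bar\Delta_{2n}>t)\le\tfrac1{16}\,\mathbb P(\bar\Delta_n>t/2)+C_1H_{2n}(t).$$

We have $H_n(t/2)\le8H_{2n}(t)$ and $\mathbb P(\bar\Delta_1>t)\le\tau^2/t^2\le H_1(t)$. Induction gives

$$\mathbb P(\bar\Delta_n>t)\le2C_1H_n(t)\qquad\text{for all }t>0.\tag{6}$$

*Step 3: summing the blocks.* If $\delta K\le1$, the trivial bound $\tau K$ suffices. Otherwise, the blocks with $n<1/\delta$ contribute at most $2\tau/\delta\le2\alpha\sqrt{K/\delta}$. There are $N\le1+\log_2(\delta K)$ blocks with $1/\delta\le n\le K$. For these, set

$$r_n=C_2\big(\alpha'(nK)^{1/4}/\sqrt\delta+\beta'N/\delta\big).$$

For $C_2\ge1$, (6) gives $\mathbb P(n\bar\Delta_n>r_n)\le(2C_1/C_2)\,\delta\,(\sqrt{n/K}+1/N)$. These probabilities sum to at most $\delta$ when $C_2$ is large enough. Finally,

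$$\sum_nr_n\le C\big(\alpha'\sqrt{K/\delta}+\beta'N^2/\delta\big),$$

and (1) gives $\beta'N^2\le C(\alpha'\sqrt{\delta K}+\beta'\ell^2)$. ∎

## 5 Analysis of the mean

Theorem 3 requires a bound on the mean that tolerates side information. To match Theorem 2, its leading term must also be optimal up to a constant.

**Theorem 4.** *Every exact process satisfies* $\ \mathbb E\,\mathrm{Regret}(T)\le C\tau\big(\sqrt{SAK}+\Gamma SA\Lambda^3\big)$.

*Proof of Theorem 1.* Apply Theorem 3 to the MDPs with at most $\Gamma$ successors per pair. Take $\alpha=C\tau\sqrt{SA}$ and $\beta=C\tau\Gamma SA\Lambda^3$, so that $\ell\le C\Lambda$. ∎

To prove Theorem 4 we compare policies through an index that appears only in the analysis, following [14]. As in [15, 16], the index may fall below the true value. We weight this shortfall by occupancy, as in [7]. Errors in the continuation value are charged to the variance of a value difference, an idea used in [5, 17]. The additional step here is a multiscale decomposition in the step $h$, which lets all steps share their data at no logarithmic cost.

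Write $P_x=P_x^{M^*}$ and $\mu^*=\mu^{M^*}$. Let $V_h=V^{M^*}_{\mu^*,h}$, with $V_h=0$ for $h>\tau$. For a function $G$ of the outcome $(r,s')$, let $P_xG$ and $\sigma_x(G)$ be its mean and standard deviation. Functions on $\mathcal S$ are evaluated at $s'$. Put $F_h=r+V_{h+1}$.

**Lemma 3 (Absorbing a variance).** *Fix $M^*$ and a policy, with trajectory $x_h=(s_h,a_h)$. Let $\nu\le\tau+1$ be a stopping time for $(s_h)$. Let $Z_h:\mathcal S\to[-\tau,\tau]$, with $Z_{\tau+1}=0$. Suppose that for $h<\nu$,*

$$Z_h(s_h)\le P_{x_h}Z_{h+1}+\frac{\sigma^2_{x_h}(Z_{h+1})}{6\tau}+e_h(x_h)-e'_h(x_h),$$

*where $e_h,e'_h\ge0$. Then*

$$\rho Z_1\le\mathbb E\sum_{h<\nu}\big(\tfrac32e_h(x_h)-\tfrac12e'_h(x_h)\big)+\tfrac54\tau\,\mathbb P(\nu\le\tau).$$

*Proof.* Let $\psi(z)=z+z^2/(4\tau)$ on $[-\tau,\tau]$, extended along its tangents, so that $\frac12\le\psi'\le\frac32$. We have $P_x\psi(Z)=\psi(P_xZ)+\sigma_x^2(Z)/(4\tau)$. The hypothesis therefore implies

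$$\psi(Z_h(s_h))\le P_{x_h}\psi(Z_{h+1})+\tfrac32e_h(x_h)-\tfrac12e'_h(x_h).$$

Sum over $h<\nu$, take expectations, and use $z\le\psi(z)\le\frac54\tau$ on $[-\tau,\tau]$. ∎

### 5.1 Introducing an index

Fix $K$ and set

$$L=\log(eSAT),\qquad\theta=\min\Big\{\sqrt{SA/K},\ \frac1{\Gamma L^3}\Big\},\qquad\eta=\frac\theta\tau,$$

$$\lambda_n=\frac1{\eta Ln},\qquad b_n(\sigma)=\frac{(\eta\sigma\sqrt n)^{1/2}}{\eta n}.$$

List the outcomes observed at $x$ during the first $K$ episodes, and extend the list by independent draws. By (P2), the list is i.i.d. from $P_x$ given $M^*$. Let $\hat P_{x,n}$ and $\hat\sigma_{x,n}$ be the empirical mean and standard deviation on its first $n$ entries.

From now on, $n$ ranges over the powers of two up to $T$. Let $n_k(x)$ be the largest of these that does not exceed the number of visits to $x$ before episode $k$. Set $n_k(x)=0$ if there was no visit. Define

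$$\hat{\mathcal T}_{x,n}W=\hat P_{x,n}(r+W)+2b_n\big(\hat\sigma_{x,n}(r+W)\big)+C_0\lambda_n,\qquad\hat{\mathcal T}_{x,0}W=\infty.$$

The index of a policy $\mu$ is given by $U^\mu_{k,\tau+1}=0$ and

$$U^\mu_{k,h}(s)=\min\big\{\tau-h+1,\ \hat{\mathcal T}_{x,n_k(x)}U^\mu_{k,h+1}\big\},\qquad x=(s,\mu(s,h)).$$

The map $\mu\mapsto U_k^\mu$ is $\mathcal F_k$-measurable. Exactness therefore gives

$$\mathbb E\,\rho U^{\mu_k}_{k,1}=\mathbb E\,\rho U^{\mu^*}_{k,1}.\tag{7}$$

The same monotone Bellman operator acts at every step, so backward induction gives $0\le V_h-V_{h+1}\le1$. Let $J=\lceil\log_2\tau\rceil$, and let $h_i$ be the least multiple of $2^i$ that is at least $h$. Define

$$\phi_{i,h}=V_{h_i+1}-V_{h_{i+1}+1}\in[0,2^i]\quad(0\le i<J),\qquad\phi_{J,h}=r.$$

Then $F_h=\sum_{i=0}^J\phi_{i,h}$.

For a function $G$ with values in $[0,\tau]$ that is determined by $M^*$, put

$$u_{x,n}(G)=\eta\sigma_x(G)\sqrt n,\qquad\zeta_{x,n}(G)=\frac{n\,|(\hat P_{x,n}-P_x)G|}{\sigma_x(G)\sqrt n+\tau}.$$

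Bernstein's inequality, stated in Appendix A, gives

$$\mathbb P(\zeta_{x,n}(G)>t\mid M^*)\le2e^{-t}\qquad(t\ge2).\tag{8}$$

Suppressing the subscripts on $u$ and $\zeta$, define

$$e^-_h(x,n)=\frac{\big(\zeta(F_h)u(F_h)-\sqrt{u(F_h)}\big)_+}{\eta n},$$

$$e^+_h(x,n)=2C_0\lambda_n+\sum_{i=0}^J\frac{\zeta(\phi_{i,h})u(\phi_{i,h})+4\sqrt{u(\phi_{i,h})}}{\eta n}.$$

**Lemma 4 (One-step error).** *For a sufficiently large universal $C_0$, there are events $\mathcal E_k\in\sigma(\mathcal F_k,M^*)$ with $\mathbb P(\mathcal E_k^c)\le1/T$ on which the following holds. For every $x$ with $n=n_k(x)\ge1$, every $h\le\tau$ and every $W:\mathcal S\to[0,\tau]$,*

$$-e^-_h(x,n)-\frac{\sigma_x^2(W-V_{h+1})}{6\tau}\ \le\ \hat{\mathcal T}_{x,n}W-P_x(r+W)\ \le\ e^+_h(x,n)+\frac{\sigma_x^2(W-V_{h+1})}{6\tau}.$$

The proof is in Appendix A.

### 5.2 Bounding the shortfall of the optimal policy

Take $Z_h=V_h-U^{\mu^*}_{k,h}$. At $x=(s,\mu^*(s,h))$,

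$$Z_h(s)-P_xZ_{h+1}=P_x(r+U^{\mu^*}_{k,h+1})-U^{\mu^*}_{k,h}(s).$$

This is nonpositive if the index equals its cap $\tau-h+1$. Otherwise, on $\mathcal E_k$, Lemma 4 bounds it by $e^-_h(x,n_k(x))+\sigma_x^2(Z_{h+1})/(6\tau)$.

Write $u_n=u_{x,n}(F_h)$ and $\zeta_n=\zeta_{x,n}(F_h)$. For every $n$,

$$e^-_h(x,n)\le\eta\sigma_x^2(F_h)\,Y_{x,h},\qquad Y_{x,h}=\sum_n\frac{(\zeta_nu_n-\sqrt{u_n})_+}{u_n^2},$$

where $Y_{x,h}=0$ if $\sigma_x(F_h)=0$. A summand vanishes unless $\zeta_n^2u_n>1$, so it is at most $\min\{\zeta_n/u_n,\ \zeta_n^5u_n\}$. The $u_n$ form a geometric sequence with ratio $\sqrt2$. By (8),

$$\mathbb E[Y_{x,h}\mid M^*]\le C\sum_n\min\{u_n,1/u_n\}\le C.$$

Let $d^*_h(x)$ be the probability that $\mu^*$ visits $x$ at step $h$ in $M^*$. By the law of total variance, $\sum_{h,x}d^*_h(x)\sigma_x^2(F_h)\le\tau^2$. Lemma 3 with $\nu=\tau+1$ now gives

$$\mathbb E\,\rho(V_1-U^{\mu^*}_{k,1})\le\tfrac32\eta\,\mathbb E\sum_{h,x}d^*_h(x)\sigma_x^2(F_h)Y_{x,h}+\frac\tau T\le C\eta\tau^2+\frac\tau T.\tag{9}$$

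### 5.3 Rewriting regret in terms of one-step errors

Let $x_{k,h}$ be the pair visited at step $h$ of episode $k$. Number the visits to each pair $1,2,\dots$ across all episodes. Let $\nu_k$ be the first step of episode $k$ whose visit number is a power of two, counting $1$ as such. Set $\nu_k=\tau+1$ if there is no such step. Two facts follow.

- At most $CSAL$ of the first $K$ episodes have $\nu_k\le\tau$.
- A visit to $x$ before step $\nu_k$ has $n_k(x)\ge1$ and a number between $n_k(x)$ and $2n_k(x)$. Over all episodes, at most $n$ such visits to $x$ have $n_k(x)=n$.

Let $\mathrm{gap}_h(x)=V_h(s)-P_xF_h\ge0$, and take $Z_h=U^{\mu_k}_{k,h}-V_h$. At $x=(s,\mu_k(s,h))$,

$$Z_h(s)-P_xZ_{h+1}=U^{\mu_k}_{k,h}(s)-P_x(r+U^{\mu_k}_{k,h+1})-\mathrm{gap}_h(x).$$

Condition on $(\mathcal F_k,M_k,M^*)$. On $\mathcal E_k$, Lemma 4 lets us apply Lemma 3 with $e=e^+$, $e'=\mathrm{gap}$ and $\nu=\nu_k$. The expected sum of all the gaps is $\Delta_k$. The gaps from step $\nu_k$ onward contribute at most $\tau$ times the conditional probability that $\nu_k\le\tau$. Off $\mathcal E_k$ we use $\Delta_k+2\rho Z_1\le3\tau$. Taking expectations,

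$$\mathbb E\Delta_k\le2\,\mathbb E\,\rho(V_1-U^{\mu_k}_{k,1})+3\,\mathbb E\sum_{h<\nu_k}e^+_h\big(x_{k,h},n_k(x_{k,h})\big)+4\tau\,\mathbb P(\nu_k\le\tau)+\frac{3\tau}T.$$

Appendix B proves that

$$\mathbb E\sum_{k\le K}\sum_{h<\nu_k}e^+_h\big(x_{k,h},n_k(x_{k,h})\big)\le C\big(K\eta\tau^2+SA/\eta\big).\tag{10}$$

Combining (7), (9), (10) and $\tau L\le1/\eta$, we obtain

$$\mathbb E\,\mathrm{Regret}(T)\le C\tau(\theta K+SA/\theta)\le C\tau\big(\sqrt{SAK}+\Gamma SAL^3\big).$$

Since $L=\Lambda+\log K$, inequality (1) with $z=K$ and $c=\Gamma\sqrt{SA}$ lets us replace $L$ by $\Lambda$. This proves Theorem 4. ∎

## 6 A matching lower bound

We place a rarely sampled optimal arm, as in [9], inside a tree of the kind used in [18].

*Proof of Theorem 2.* Let $d=\lfloor\log_2(S-1)\rfloor-1$. Episodes start at the root of a binary tree of depth $d$. At an internal node, action $1$ moves left and every other action moves right. Each leaf–action pair is an *arm*, and leads to one of two absorbing states. The winning state pays $1$ per step, and all other rewards are zero. Any remaining states are unreachable and absorbing.

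A win is worth $\tau-d-1\ge\tau/2$. Label the arms $0,\dots,N$, where $N=2^dA-1\ge SA/8$. Set

$$p=2\delta,\qquad n=\lceil12pK/N\rceil,\qquad\epsilon=\frac1{20\sqrt n}.$$

In the MDP $M^{(0)}$, arm $0$ wins with probability $\frac12$ and every other arm wins with probability $\frac12-\epsilon$. For $i\ge1$, the MDP $M^{(i)}$ differs only in that arm $i$ wins with probability $\frac12+\epsilon$. The prior gives mass $1-p$ to $M^{(0)}$ and mass $p/N$ to each $M^{(i)}$.

Condition on $M^*=M^{(i)}$, with $i\ge1$. Let $W$ be the number of wins minus the number of losses observed so far on arm $i$. The posterior odds of $M^{(i)}$ against $M^{(0)}$ are

$$\frac p{N(1-p)}\,\mathcal L,\qquad\mathcal L=\Big(\frac{1+2\epsilon}{1-2\epsilon}\Big)^W.$$

PSRL plays arm $i$ only when it samples $M^{(i)}$. The expected number of plays of arm $i$ made while $\mathcal L\le2$ is therefore at most $3pK/N\le n/4$. With probability at least $3/4$, there are fewer than $n$ such plays.

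Generate the first $n$ outcomes of arm $i$ in advance. By Kolmogorov's inequality, with probability at least $3/4$ their walk stays below $2\epsilon n+2\sqrt n=2.1\sqrt n$. Since $\log\frac{1+2\epsilon}{1-2\epsilon}\le5\epsilon$, we then have $\mathcal L\le e^{0.525}<2$ throughout the first $n$ plays.

Both events hold with probability at least $1/2$. In that case arm $i$ is played at most $n-1\le12pK/N\le K/2$ times. Every other episode has regret at least $\epsilon\tau/2$, so

$$\mathrm{Regret}(T)\ge\frac T{80\sqrt n}\ge\frac T{80\sqrt{1+192\,\delta K/(SA)}}\ge c\min\Big\{T,\sqrt{\tau SAT/\delta}\Big\}.$$

Summing over $i\ge1$, this event has probability at least $p/2=\delta$. ∎

## 7 Conclusion

For large $T$, the worst-case $(1-\delta)$-quantile of the regret of PSRL has order $\sqrt{\tau SAT/\delta}$. PSRL therefore keeps the rate $\sqrt{\tau SAT}$ in every moment below the second and loses it in every moment above. The upper bound needs neither exact samples nor any structure in the prior. We have not determined the best form of the additive term in Theorem 1 or the best dependence on $\kappa$.

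## A Bounding the one-step error

*Proof of Lemma 4.* We use Bernstein's inequality in the following form. Let $G$ be determined by $M^*$ and take values in an interval of length $w$. Given $M^*$, with probability at least $1-2e^{-t}$,

$$|(\hat P_{x,n}-P_x)G|\le\sigma_x(G)\sqrt{2t/n}+wt/n.\tag{11}$$

Let $\mathcal E_k$ be the event that (11) holds with $t=4L$, for every $x$ with $n=n_k(x)\ge1$, and for each of the functions

$$\mathbf 1\{s'=z\},\qquad F_h,\qquad(F_h-P_xF_h)^2,\qquad\phi_{i,h}.$$

There are at most $4S\tau^2$ functions for each of at most $SAT$ choices of $(x,n)$. Hence $\mathbb P(\mathcal E_k^c)\le8S^2A\tau^2Te^{-4L}\le1/T$.

Work on $\mathcal E_k$, drop the subscripts $x,n$ from means and deviations, and put $Z=W-V_{h+1}$. The choice $\theta\le1/(\Gamma L^3)$ implies

$$\frac{\tau\Gamma L^2}n\le\lambda_n,\qquad b_n\big(\tau\sqrt{\Gamma L/n}\big)\le\lambda_n,\qquad b_n(\sigma)\le\Big(\frac{\sigma^2}\tau\Big)^{1/4}\lambda_n^{3/4}.\tag{12}$$

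*The error on $Z$.* Center $Z$ and sum (11) over the at most $\Gamma$ successors. By Cauchy–Schwarz,

$$|(\hat P-P)Z|\le\sigma(Z)\sqrt{8\Gamma L/n}+8\tau\Gamma L/n\le\frac{\sigma^2(Z)}{12\tau}+C\lambda_n.\tag{13}$$

*The bonus.* By (11), each successor $z$ has $\hat P(z)\le2P(z)+6L/n$. Therefore

$$\hat\sigma^2(Z)\le\hat P(Z-PZ)^2\le2\sigma^2(Z)+C\tau^2\Gamma L/n.$$

Next, $\hat\sigma^2(F_h)=\hat P(F_h-PF_h)^2-((\hat P-P)F_h)^2$. The function $(F_h-PF_h)^2$ has standard deviation at most $\tau\sigma(F_h)$, and $((\hat P-P)F_h)^2\le\tau|(\hat P-P)F_h|$. So (11) gives

$$|\hat\sigma^2(F_h)-\sigma^2(F_h)|\le\tfrac12\sigma^2(F_h)+C\tau^2L/n.$$

Also $|\hat\sigma(r+W)-\hat\sigma(F_h)|\le\hat\sigma(Z)$. It follows that each of $\hat\sigma(r+W)$ and $\sigma(F_h)$ is at most twice the other plus $C(\sigma(Z)+\tau\sqrt{\Gamma L/n})$.

The function $b_n$ is increasing and subadditive. By (12) and Young's inequality,

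$$b_n(\sigma(F_h))-\frac{\sigma^2(Z)}{12\tau}-C\lambda_n\le2b_n(\hat\sigma(r+W))\le4b_n(\sigma(F_h))+\frac{\sigma^2(Z)}{12\tau}+C\lambda_n.\tag{14}$$

*Combining the bounds.* We have

$$\hat{\mathcal T}W-P(r+W)=(\hat P-P)F_h+(\hat P-P)Z+2b_n(\hat\sigma(r+W))+C_0\lambda_n.$$

For $G=F_h$ or $G=\phi_{i,h}$, the event $\mathcal E_k$ ensures $\zeta(G)\le4L$. Hence

$$|(\hat P-P)G|\le\frac{\zeta(G)u(G)}{\eta n}+\frac{4L\tau}n,\qquad b_n(\sigma(G))=\frac{\sqrt{u(G)}}{\eta n}.$$

For the lower bound, combine these relations for $G=F_h$ with (13) and (14). For the upper bound, first split $F_h=\sum_i\phi_{i,h}$ and use the subadditivity of $\sigma$ and $b_n$. The extra terms total $4(J+1)L\tau/n\le C\lambda_n$. None of the constants $C$ depends on $C_0$, so a sufficiently large $C_0$ gives both bounds. ∎

## B Bounding the sum of one-step errors

We first show that a difference of value functions at nearby steps has small total variance under every policy.

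**Lemma 5.** *Fix $M^*$ and a policy, with trajectory $(x_h)$. Let $\phi_h=V_{t_h}-V_{t'_h}$, where $t_h\le t'_h\le t_h+j$ and $t_h$ is nondecreasing in $h$. Suppose $(t_h,t'_h)$ is constant on each of at most $m$ intervals that partition $\{1,\dots,\tau\}$. Then*

$$\mathbb E\sum_{h\le\tau}\sigma^2_{x_h}(\phi_h)\le mj^2+4j\tau.$$

*Proof.* For $x=(s,a)$, put $c_t(x)=V_t(s)+1-P_xV_t$. This is nonnegative because $P_xV_t\le1+P_xV_{t+1}\le1+V_t(s)$. Therefore

$$\phi_h(s)-P_x\phi_h=c_{t_h}(x)-c_{t'_h}(x)\le c_{t_h}(x).$$

Since $0\le\phi_h\le j$,

$$\sigma_x^2(\phi_h)\le P_x(\phi_h^2)-\phi_h(s)^2+2j\,c_{t_h}(x).$$

In expectation, the first two terms telescope to at most $j^2$ on each interval. Moreover, $V_{t_{h+1}}\le V_{t_h}$, so

$$\mathbb E\sum_hc_{t_h}(x_h)=\tau+\mathbb E\sum_h\big(V_{t_h}(s_h)-V_{t_h}(s_{h+1})\big)\le2\tau.\qquad∎$$

*Proof of (10).* Each $(x,n)$ occurs at most $n$ times in the sum, and there are at most $CL$ values of $n$. The terms $2C_0\lambda_n$ therefore total at most $CSA/\eta$.

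Fix a scale $i$ and put $m=2^{J-i}$. The set $\Phi=\{\phi_{i,h}:h\le\tau\}$ has at most $m$ elements. For $\phi\in\Phi$, define

$$\bar\sigma_x^2=\frac1m\sum_{\phi'\in\Phi}\sigma_x^2(\phi'),\qquad\tilde\sigma_x^2(\phi)=\sigma_x^2(\phi)+\bar\sigma_x^2\in[\bar\sigma_x^2,\ (m+1)\bar\sigma_x^2].$$

For $i<J$, apply Lemma 5 with $j=2^i<2\tau/m$, both to the sequence $(\phi_{i,h})_h$ and to each constant sequence from $\Phi$. Under every policy,

$$\mathbb E\sum_h\tilde\sigma^2_{x_h}(\phi_{i,h})\le24\tau^2/m.\tag{15}$$

For $i=J$ we have $\Phi=\{r\}$ and $m=1$, so (15) is immediate.

Put

$$w_{x,n}(\phi)=m^{1/3}\eta\tilde\sigma_x(\phi)\sqrt n,\qquad z_{x,n}=4+\max_{\phi\in\Phi}\zeta_{x,n}(\phi).$$

Since $u\le m^{-1/3}w$,

$$\zeta u+4\sqrt u\le m^{-1/6}z\max\{w,\sqrt w\}\le m^{-1/6}\big(w^2+z^3\min\{w,1/w\}^{1/2}\big).$$

The last inequality is checked separately for $w\le1$, $1<w\le z$ and $w>z$. The contribution of scale $i$ to $e_h^+(x,n)$ is thus at most

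$$\sqrt m\,\eta\,\tilde\sigma_x^2(\phi_{i,h})+\frac{m^{-1/6}}{\eta n}\,z_{x,n}^3\,\omega_{x,n},\tag{16}$$

where $\omega_{x,n}=\max_{\phi\in\Phi}\min\{w_{x,n}(\phi),1/w_{x,n}(\phi)\}^{1/2}$. If $\bar\sigma_x=0$, we take $\omega_{x,n}=0$.

The numbers $\omega_{x,n}$ are determined by $M^*$. For fixed $x$ and $n$, the values $w_{x,n}(\phi)$ lie within a factor $\sqrt{m+1}$ of each other, and they grow by $\sqrt2$ when $n$ doubles. They straddle $1$ for at most $C\log(2m)$ values of $n$, and $\omega_{x,n}$ decays geometrically on either side. Hence $\sum_n\omega_{x,n}\le C\log(2m)$. By (8) and a union bound, $\mathbb E[z_{x,n}^3\mid M^*]\le C\log^3(2m)$.

Sum (16) over the visits in (10). For the first term, apply (15) in each episode. For the second, use again that each $(x,n)$ occurs at most $n$ times. The expected contribution of scale $i$ is at most

$$\frac{24K\eta\tau^2}{\sqrt m}+\frac{C\log^4(2m)}{m^{1/6}}\cdot\frac{SA}\eta.$$

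Both coefficients are summable over $m=1,2,4,\dots$, which proves (10). ∎
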